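\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\indic}{\mathbf{1}}

\title{\bf Dividing by the Belief:\\
A Short Proof of the Threshold Theorem for Bayesian Self-Escalation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small language model that is partway through an answer can keep going or pass
the query to a stronger model. Shaikh (2026) treats this choice as a Bayesian
stopping problem and proves that the optimal policy escalates exactly when the
posterior probability of success is at or below a time-varying threshold. That
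proof rests on stochastic dominance of the belief transition; the classical
alternative rests on concavity of the value function. We give a proof that needs
neither. Dividing the advantage of continuing by the current belief cancels the
Bayes denominator in the Bellman equation. Every term of the resulting recursion
is monotone in the belief, and the threshold can be read off. The proof covers
all signal densities and all costs allowed by the model. Clearing the same
denominator also gives a short proof of Shaikh's finite-sample regret theorem,
without its lower bounds on the signal probabilities and the sample size.
\end{abstract}

\section{Introduction}

In a hierarchy of language models, a cheap junior agent attempts each query and
an expensive senior agent is held in reserve. \citet{shaikh2026} lets the junior
\emph{self-escalate}: it tracks the probability $b$ that its finished answer will
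be correct, and may hand over at any step. The main structural result
\citep[Theorem~2]{shaikh2026} is that the optimal policy is described by one
threshold on $b$ per step, whatever the shape of the signal distributions.

The obstacle to an immediate proof is that $b$ enters the Bellman equation
\emph{twice}. It determines how the next signal is turned into a new belief, and
it determines the law of that signal. The first dependence is plainly monotone.
The existing proofs spend their effort on the second.

We remove the second dependence. The new belief times the predictive density of
the signal equals $b$ times the density of the signal under success. So if the
advantage of continuing is measured \emph{per unit of belief}, the Bellman
equation averages over a law that does not involve $b$.

\paragraph{Contributions.}
\begin{enumerate}
  \item \textbf{Threshold structure.} We prove the threshold theorem directly
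  from the Bellman equation, with one substitution and no auxiliary lemma
  (Section~\ref{sec:threshold}). This is the purpose of the paper.
  \item \textbf{Sample complexity.} We reprove the finite-sample theorem
  \citep[Theorem~3]{shaikh2026} under weaker hypotheses and with a bound that is
  never larger (Section~\ref{sec:sample}). The two proofs are independent.
\end{enumerate}

\section{Related Work}\label{sec:related}

\paragraph{Stopping during generation.}
The model and the results reproved here are due to \citet{shaikh2026}.
\citet{davidov2026} analyse a related rule, which abstains in mid-generation
when a value function drops below a fixed fallback reward.

\paragraph{Stochastic dominance.}
The original proof belongs to the theory of monotone partially observed decision
processes \citep{lovejoy1987}. It shows that the likelihood ratio is
stochastically larger under success than under failure, extends the comparison
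to mixtures, and chains it with the Bayes update
\citep[Lemma~2]{shaikh2026}. A backward induction then makes the value function
monotone. We keep an induction of that kind and dispense with all three steps of
the lemma.

\paragraph{Concavity.}
The shortest earlier route we know is the classical convexity of Bayes stopping
regions \citep{waldwolfowitz1948,abg1949,waldwolfowitz1950}; see also
\citep[Theorem~6.2.1]{krishnamurthy2015}. One first proves that the continuation
cost is concave. This is done either by identifying it with an infimum of affine
risks over all future stopping rules, or by showing that a Bayes update preserves
concavity. The escalation region is then an interval, and a further argument at
$b=0$ shows that the interval is one-sided. Our proof needs no representation
over stopping rules and no convexity inequality, and the region is one-sided as
soon as the induction ends. Remark~\ref{rem:weaker} compares the two properties
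being propagated.

\paragraph{Change of measure.}
Removing the Bayes normaliser is an old device, and we claim no credit for it.
\citet{lorden1980} studies sequential tests through likelihood ratios under a
single measure, and \citet{novikov2010} runs backward induction on unnormalised
densities. The closest uses are in continuous time, where \citet{ernst2018} and
\citet{ekstrom2022} rewrite Bayesian stopping problems under the law of one
hypothesis. Our substitution is a discrete form of that step. What we add is the
observation that, applied to the advantage over escalation and to the hypothesis
of success, it settles the threshold theorem by inspection.

\paragraph{Plug-in rules.}
Bounding excess risk by the $L_1$ error of an estimated posterior, or of
estimated class densities, is standard in classification
\citep[Chapter~2]{dgl1996}. Section~\ref{sec:sample} applies this idea to signal
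histories.

\section{Problem Formulation}\label{sec:model}

We use the model of \citet{shaikh2026}. The junior works for at most $T$ steps.
The hidden variable $Y\in\{0,1\}$ indicates whether its finished answer would be
correct, and $\pi=\Prob(Y=1)>0$; Remark~\ref{rem:edge} covers $\pi=0$. Step $t$
reveals a signal $e_t$, after which the belief is
$B_t=\Prob(Y=1\mid e_1,\dots,e_t)$, with $B_0=\pi$. We write $x^+=\max\{x,0\}$.

\begin{assumption}[Conditional independence]\label{ass:iid}
Given $Y=y$, the signals are independent draws from a density $f_y$ with respect
to a measure $\mu$. The densities $f_0$ and $f_1$ are positive on the same set,
which we take as the signal space.
\end{assumption}

At belief $b$, the density $m_b$ of the next signal and the belief $\phi(b,e)$
after seeing $e$ are given by Bayes' rule:
\begin{equation}\label{eq:bayes}
  m_b(e)=b f_1(e)+(1-b)f_0(e),
  \qquad
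  \phi(b,e)=\frac{b f_1(e)}{m_b(e)}
  =\frac{f_1(e)}{f_1(e)+(1/b-1)f_0(e)}.
\end{equation}
The last form shows that $\phi(\cdot,e)$ is a continuous increasing map of
$(0,1]$ into itself. In particular all beliefs lie in $(0,1]$.

\paragraph{Costs and actions.}
A junior step costs $\kappa>0$ and a wrong final answer costs $L>0$. Escalating
ends the process, costs $\gamma>0$, and yields a correct answer with probability
$q\in(0,1)$ regardless of the signals. Its expected cost is therefore the
constant
\[
  c=\gamma+(1-q)L .
\]
A junior that declines to escalate at step $T$ submits its own answer.

\section{The Escalation Policy}\label{sec:policy}

Let $C_t(b)$ be the optimal cost-to-go if the junior does not escalate at step
$t$, and let $V_t(b)=\min\{c,C_t(b)\}$. The dynamic program that defines the
optimal policy in \citep{shaikh2026} is
\begin{equation}\label{eq:bellman}
  C_T(b)=(1-b)L,
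  \qquad
  C_t(b)=\kappa+\int V_{t+1}\big(\phi(b,e)\big)\,m_b(e)\,d\mu(e)
  \quad(t<T).
\end{equation}
The policy escalates at step $t$ iff $c\le C_t(B_t)$. As in that paper, ties go
to escalation.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{The optimal policy is a threshold}\label{sec:threshold}

\begin{theorem}[Threshold structure]\label{thm:threshold}
Let Assumption~\ref{ass:iid} hold. There are numbers
$\tau_1^\star,\dots,\tau_T^\star\in[0,1]$ such that, at each step $t$, the
optimal policy escalates exactly when $B_t\le\tau_t^\star$. The last of them is
$\tau_T^\star=(q-\gamma/L)^+$.
\end{theorem}

\begin{proof}
For $b\in(0,1]$ put
\[
  G_t(b)=\frac{c-C_t(b)}{b}.
\]
The policy escalates iff $G_t(b)\le0$, and $c-V_t(b)=b\,G_t(b)^+$. Subtracting
\eqref{eq:bellman} from $c$ gives
$b\,G_t(b)=-\kappa+\int G_{t+1}(\phi)^+\,\phi\,m_b\,d\mu$ for $t<T$. Since
$\phi\,m_b=b f_1$, this reads
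\begin{equation}\label{eq:key}
  \boxed{\;G_t(b)=-\frac{\kappa}{b}
  +\int G_{t+1}\big(\phi(b,e)\big)^+\,f_1(e)\,d\mu(e).\;}
\end{equation}
Let $s$ be the last step at which the policy escalates for some $b\in(0,1]$, and
set $\tau_t^\star=0$ for $t>s$. (If there is no such step, all thresholds are
$0$.) We show that $G_t$ is continuous and increasing for $t\le s$.

\emph{Base case.} Continuing at step $s$ means finishing locally, so
\eqref{eq:bellman} and $\int\phi\,m_b\,d\mu=b$ give
$C_s(b)=(T-s)\kappa+(1-b)L$. Thus $G_s(b)=L-a/b$ for a constant $a$, and $a>0$
because $G_s\le0$ somewhere.

\emph{Inductive step.} In \eqref{eq:key}, $-\kappa/b$ is increasing and the
integrand is non-decreasing in $b$ for each $e$. The integrand is also continuous
in $b$ and lies between $0$ and $G_{t+1}(1)^+f_1(e)$, so $G_t$ is continuous by
dominated convergence.

\emph{Thresholds.} Hence $\{b:G_t(b)\le0\}=(0,\tau_t^\star]$ for some
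$\tau_t^\star\in[0,1]$. At the horizon, $c\le(1-b)L$ is the condition
$b\le q-\gamma/L$.
\end{proof}

\begin{remark}[Boundary cases]\label{rem:edge}
The original statement has both $\tau_T^\star=q-\gamma/L$ and
$\tau_T^\star\in[0,1]$, which presupposes $\gamma\le qL$. In that range it agrees
with Theorem~\ref{thm:threshold}, and it also holds for $\pi=0$. Indeed the
belief then stays at $0$, where $C_T(0)=L\ge c$ and inductively
$C_t(0)=\kappa+c$, so the policy escalates. For $\gamma>qL$, taking the positive
part keeps the threshold in $[0,1]$ and changes no decision at a positive belief.
In that range $\pi>0$ is necessary, since at step $T$ the policy does not
escalate even at belief $0$.
\end{remark}

\begin{remark}[By-products]
The original proof shows along the way that $V_t$ is non-increasing. This follows
here too: $V_t(b)=c-b\,G_t(b)^+$ for $t\le s$, and $V_t(b)=(T-t)\kappa+(1-b)L$
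otherwise. Moreover $G_t$ is \emph{strictly} increasing for $t\le s$ and positive
otherwise, so the two actions can tie only at $b=\tau_t^\star$.
\end{remark}

\begin{remark}[The induction carries less than concavity]\label{rem:weaker}
Apart from continuity, the inductive step uses only that $(c-V_{t+1}(b))/b$ is
non-decreasing, that is, that $c-V_{t+1}$ is \emph{star-shaped}. A convex function
vanishing at $0$ is star-shaped, but $b\min\{b,\tfrac12\}$ is star-shaped and not
convex. The argument is therefore not a proof of concavity in other notation. It
propagates a weaker property, which can be checked one signal value at a time.
\end{remark}

\subsection{Calibration and sample complexity}\label{sec:sample}

The other theme of \citep{shaikh2026} is the cost of acting on an estimate
$\hat B_t$ of the belief. Fix $t$ and consider a single choice between escalating
and finishing locally. At belief $b$, finishing costs
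$g_t(b)=(T-t)\kappa+(1-b)L-c$ more than escalating. For a threshold $\tau$, put
$I=\indic\{B_t\le\tau\}-\indic\{\hat B_t\le\tau\}$. The excess cost of
thresholding $\hat B_t$ in place of $B_t$ is
$\mathrm{Regret}_t=\E[g_t(B_t)I]$. The \emph{myopic threshold} is the zero of
$g_t$.

The next bound is \citep[Proposition~3]{shaikh2026}. Its proof there is already
short, and we include a rearrangement of it only for completeness.

\begin{proposition}[Miscalibration regret]\label{prop:regret}
$\mathrm{Regret}_t\le L\,\E|\hat B_t-B_t|+|g_t(\tau)|\,\Prob(I\ne0)$.
\end{proposition}
\begin{proof}
Write $g_t(B_t)=L(\hat B_t-B_t)+g_t(\tau)+L(\tau-\hat B_t)$. Multiply by $I$,
note that $(\tau-\hat B_t)I\le0$, and take expectations. The same lines apply if
$I$ is defined with strict inequalities.
\end{proof}

Now let the signal take $K$ values, and let $\hat f_y$ be the empirical
distribution of at least $m\ge1$ independent draws from $f_y$. The prior is known;
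put $\pi_1=\pi$ and $\pi_0=1-\pi$. On histories $(e_1,\dots,e_t)$ define
\[
  p_y=\pi_y\prod_{i\le t}f_y(e_i),
  \qquad
  \hat p_y=\pi_y\prod_{i\le t}\hat f_y(e_i).
\]
Then $B_t=p_1/(p_0+p_1)$. The plug-in belief is
$\hat B_t=\hat p_1/(\hat p_0+\hat p_1)$, with $0/0$ read as any value in $[0,1]$.

\begin{theorem}[Finite-sample regret]\label{thm:sample}
Let Assumption~\ref{ass:iid} hold, let $\delta\in(0,1)$, and put
$u=\sqrt{\log(4K/\delta)/(2m)}$. With probability at least $1-\delta$ over the
calibration data, every $t\le T$ satisfies
\[
  \E|\hat B_t-B_t|\le tKu
  \qquad\text{and, at the myopic threshold,}\qquad
  \mathrm{Regret}_t\le LtKu .
\]
The expectations are over a fresh trajectory.
\end{theorem}
\begin{proof}
Since $(1-\hat B_t)\hat p_1=\hat B_t\hat p_0$,
\[
  (p_0+p_1)(B_t-\hat B_t)=(1-\hat B_t)(p_1-\hat p_1)-\hat B_t(p_0-\hat p_0).
\]
Sum the absolute values over all histories, and then change the $t$ factors of
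$p_y$ into those of $\hat p_y$ one at a time:
\[
  \E|\hat B_t-B_t|\le\sum_y\|p_y-\hat p_y\|_1
  \le t\sum_y\pi_y\|f_y-\hat f_y\|_1 .
\]
By Hoeffding's inequality \citep{hoeffding1963}, an empirical frequency from at
least $m$ independent draws misses its mean by more than $u$ with probability at
most $2e^{-2mu^2}=\delta/(2K)$. So with probability at least $1-\delta$ all $2K$
frequencies are within $u$, and $\|f_y-\hat f_y\|_1\le Ku$ for both $y$.
Proposition~\ref{prop:regret} with $g_t(\tau)=0$ gives the regret bound.
\end{proof}

Theorem~3 of \citep{shaikh2026} has $1/\varepsilon$ in place of $K$. It assumes
$f_y(k)\ge\varepsilon$ for all $k,y$ and
$m\ge(2/\varepsilon^2)\log(4K/\delta)$, in order to control the logarithms of the
empirical frequencies. The first assumption forces $K\le1/\varepsilon$, so
Theorem~\ref{thm:sample} contains that result.

\section{Limitations}\label{sec:limitations}

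\paragraph{Modelling assumptions.}
We have simplified the analysis and kept the model. Equation~\eqref{eq:key} needs
the law of the next signal, given $Y$, to be independent of the past. With
correlated signals the belief alone need not be a sufficient state.

\paragraph{Scope of the regret bounds.}
As in \citep{shaikh2026}, regret refers to one decision at a fixed step. We make
no claim about the cumulative regret of a sequential policy run on estimated
beliefs.

\section{Conclusion}

Measured per unit of belief, the advantage of continuing obeys a recursion in
which the signal always has density $f_1$. Raising the belief then shrinks the
charge $\kappa/b$ for a step and raises the next belief for every signal. If
continuing beats escalation at one belief, it does so at every higher belief, and
the optimal policy is a threshold.

\end{document}
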